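# Local Designs: The Cost of General Stochastic Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse-mode automatic differentiation visits each node of a deterministic graph a constant number of times. With $k$ discrete stochastic nodes, general-purpose estimators such as DiCE can need order $k^n$ runs of the whole graph to estimate an $n$-th derivative to constant error. We show that the work needed at a node is governed by the number $a$ of stochastic nodes upstream of it. On every graph that excludes a fixed minor, including planar graphs and graphs of bounded treewidth, the optimal number of calls for error $\varepsilon$ is $a^n/\varepsilon^2$ per node, up to a polylogarithmic factor. Our estimator is unbiased and treats deterministic nodes as black boxes. The lower bound holds for all black-box algorithms, including adaptive and biased ones. For balanced trees and convolutional pyramids, the gradient costs $\Theta(k\log k/\varepsilon^2)$ calls, against $k^2/\varepsilon^2$ for the score function. On arbitrary graphs, $O(a^{2n}/\varepsilon^2)$ calls per node suffice, and for gradients the exponent 2 cannot be lowered.

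## 1 Introduction

Automatic differentiation (AD) is useful because it is both correct and cheap: a gradient costs a constant multiple of one evaluation, however many parameters there are [1]. For stochastic computation graphs [2], correctness is well understood. DiCE [3] gives unbiased derivatives of any order. The *Storchastic* framework of van Krieken, Tomczak and ten Teije [4] preserves this property when each stochastic node uses its own estimator.

Cost is much less well understood. With one sample per node, the variance of the score function grows with the number $k$ of stochastic nodes. With several samples per node, *Storchastic* evaluates all their combinations, and the work grows exponentially. Its authors aim at optimal variance reduction, and they leave open how variance compounds across a graph. We study the question behind both issues: **given a graph, how much work does a general stochastic AD method need to reach a given accuracy?**

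Let $a_v$ be the number of stochastic nodes that influence a node $v$. Our main result is that, on any graph excluding a fixed minor, estimating the $n$-th derivative to error $\varepsilon$ takes

$$\widetilde\Theta\Big(\varepsilon^{-2}\sum_v a_v^{\,n}\Big)$$

node calls, where the tilde hides powers of $\log k$. The score function uses order $k^n/\varepsilon^2$ calls at every node. For gradients, the saving can be a factor $k/\log k$.

Our estimators perturb many stochastic nodes at once. The perturbations are varied enough at the cost node to keep the total variance bounded, yet they repeat often enough at each intermediate node that most evaluations can be read from a cache. We call such a set of perturbations a *local design*.

We make four contributions.

1. For every graph, we give an unbiased any-order estimator whose total variance is independent of $k$, and whose work at $v$ depends only on $a_v$ (Section 3.2).
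2. We reduce this work to $O(a_v^n)$ on trees and convolutional pyramids (Section 3.3).
3. We prove a structure theorem for reachability in minor-free graphs, which extends that bound to them up to logarithms (Section 3.4).
4. We prove a matching lower bound. We also show that some graphs need almost a factor $k$ more, so a structural hypothesis is necessary (Section 3.5).

## 2 Background

We write $[k]=\{1,\dots,k\}$ with $k\ge2$. For a sign vector $\xi$, we write $\chi_I(\xi)=\prod_{i\in I}\xi_i$. Vector norms are Euclidean.

### 2.1 Stochastic Computation Graphs

A stochastic computation graph (SCG) is a directed acyclic graph with $k$ stochastic nodes and $M$ deterministic nodes.

A deterministic node applies an arbitrary function to the values of its parents. It may return a tuple, and it need not be differentiable. Stochastic node $i$ draws its value from a law $p_i(\cdot\mid x_{\mathrm{pa}(i)};\theta_i)$ with a real parameter $\theta_i$. For given parent values, this law lives on a finite set that does not depend on $\theta_i$.

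One deterministic node $C$ is the *cost*, and every other node has a directed path to it. We set $J(\theta)=\mathbb E[C]$.

Let $A_v\subseteq[k]$ be the set of stochastic nodes with a directed path to $v$, including $v$ if it is stochastic. Let $a_v=|A_v|$. Nodes with $a_v=0$ are constants, and we omit them.

### 2.2 Problem Statement

Fix an order $n\ge1$ and a constant $\rho\ge1$. An instance is *admissible* if $|C|\le1$ and, at the given $\theta$,

$$\sum_{r=1}^n|\partial_{\theta_i}^r p_i|\le\rho\,p_i\qquad\text{for every stochastic node } i. \tag{1}$$

A Bernoulli node whose logit is $\theta_i$ plus any function of its parents satisfies (1), with $\rho$ depending only on $n$. For $n=1$ one can take $\rho=1$.

The target is the vector $\nabla^{(n)}J=(\partial^\alpha J)_{|\alpha|=n}$. An algorithm knows the graph and the laws $p_i$. It learns about a deterministic node only by *calling* it on inputs of its choice. It may be randomized, adaptive and biased. It is *$\varepsilon$-accurate* if its output $\hat g$ satisfies

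$$\mathbb E\|\hat g-\nabla^{(n)}J\|^2\le\varepsilon^2$$

for every admissible instance on the graph.

Suppose that a call to $v$ has price $\kappa_v\ge0$, and that a run makes $N_v$ calls to $v$. The *work* of the algorithm is the worst-case value of $\sum_v\kappa_vN_v$. Such sums range over deterministic nodes, and prices are 1 unless stated otherwise. Asymptotic constants may depend on $n$ and $\rho$.

If an unbiased estimator has second moment at most $V$, the average of $\lceil V/\varepsilon^2\rceil$ independent copies is $\varepsilon$-accurate.

### 2.3 Example: A Convolutional Pyramid

Place $k$ Bernoulli nodes with logits $\theta_i$ on a square grid, where $k$ is a power of 4. Alternate $3\times3$ local maps with $2\times2$ pooling maps until only the cost remains. Each cell may compute a different function. After $j$ poolings there are $\Theta(k/4^j)$ cells, and each set $A_v$ is a rectangle of area $\Theta(4^j)$. Hence $M=\Theta(k)$ and $\sum_va_v=\Theta(k\log k)$.

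Suppose that $\theta=0$ and the pyramid computes the $\pm1$ parity of its inputs. The score function then has total variance $k/4$, which no constant baseline reduces. Flipping each node in turn, as in local expectation gradients [5], also gives $k/4$. Both methods need $\Omega(k^2/\varepsilon^2)$ calls. We will see that $\Theta(k\log k/\varepsilon^2)$ is the optimal worst-case work on this graph.

## 3 Local Designs

Section 3.1 turns derivatives into correlations with independent signs. Sections 3.2–3.4 choose those signs so that evaluations can be shared, and Section 3.5 gives the lower bounds. Full proofs are in the appendices.

### 3.1 From Stochastic Nodes to Coins

Give node $i$ signs $\xi_{i,1},\dots,\xi_{i,n}$, which we call its *coins*, and define

$$p_i^\xi=p_i+\frac1\rho\sum_{r=1}^n\xi_{i,r}\,\partial^r_{\theta_i}p_i .$$

By (1), this is a probability law. For $n=1$, its two versions form a measure-valued derivative [6] whose two parts average to $p_i$.

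Draw independent uniform variables $u_1,\dots,u_k$. Let $f_u(\xi)$ be the cost obtained when each node $i$ samples from $p_i^\xi$ by inverting its distribution function at $u_i$. For a multi-index $\alpha$, put $I(\alpha)=\{(i,\alpha_i):\alpha_i>0\}$.

**Proposition 1.** *For uniform $\xi$, the variable $f_u(\xi)$ has the law of $C$. For $|\alpha|=n$,*

$$\partial^\alpha J=\rho^{|I(\alpha)|}\,\mathbb E\big[f_u(\xi)\chi_{I(\alpha)}(\xi)\big].$$

*For fixed $u$, the value of a node $v$ depends only on the coins of the nodes in $A_v$.*

The coins are independent even when the stochastic nodes depend on one another. Our estimators fix $u$ and evaluate $f_u$ on a set of coin vectors, the *design*. With caching, node $v$ is evaluated once for each distinct restriction of the design to the coins of $A_v$.

### 3.2 An Estimator for Every Graph

**Theorem 1.** *On every SCG there is an unbiased estimator of $\nabla^{(n)}J$ with*

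$$\mathbb E\|\hat g\|^2\le2^{n+1}\rho^{2n}\,\mathbb E[C^2]$$

*that evaluates each node $v$ at most $(na_v+1)^{2n}$ times.*

For $n=1$, the estimator resamples the coins one at a time in random order, and averages all single-coin differences along this sweep. An interaction among $s$ coins contributes to $s$ of the differences. It also decorrelates at rate about $s$ along the sweep, and the two effects cancel. Node $v$ sees at most $a_v+1$ base patterns, each with at most $a_v$ single flips.

### 3.3 The Hadamard Estimator

The exponent can be halved when the sets $A_v$ fit together geometrically.

**Definition 1.** Let $\beta\ge1$. A *$(t,\beta)$-layout of dimension $D$* partitions $[k]$ into $t$ classes and gives the nodes of each class distinct addresses in $\mathbb Z_{\ge0}^D$. For every node $v$ and every class, the addresses of the members of $A_v$ in that class must lie in an axis-parallel box with at most $\beta a_v$ points.

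The pyramid has a $(1,1)$-layout of dimension 2. A tree directed towards the cost has a $(1,1)$-layout of dimension 1, given by depth-first order.

Let $\lambda_i\in\mathbb F_2^B$ list the binary digits of the address of $i$, with a fixed number of digits per coordinate. The simplest case of the estimator is as follows.

> **Algorithm 1** (first order, one class)
>
> 1. Draw $u$ and a uniform $\xi^0\in\{\pm1\}^k$.
> 2. Define the design $\xi(s)_i=\xi_i^0(-1)^{\langle\lambda_i,s\rangle}$ for $s\in\mathbb F_2^B$.
> 3. In topological order, evaluate each node $v$ once for each distinct restriction of the design to $A_v$. Read parent values from the cache.
> 4. Return $\hat g_i=\rho\,2^{-B}\sum_s f_u(\xi(s))\,\xi(s)_i$.

Step 4 is one Walsh–Hadamard transform. Each $\xi(s)$ is uniform, so the estimator is unbiased. The functions $s\mapsto\xi(s)_i$ are orthonormal, so $\|\hat g\|\le\rho$ in every run. Finally, the binary expansions of $a$ consecutive integers span a space with at most $8a$ elements. On a tree, node $v$ is therefore evaluated at most $8a_v$ times.

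**Theorem 2.** *Suppose the graph has a $(t,\beta)$-layout of dimension $D$, and let $R=t(t+1)^{n-1}$. There is an unbiased estimator of $\nabla^{(n)}J$ with*

$$\mathbb E\|\hat g\|^2\le R\,(\rho n)^{2n}\,\mathbb E[C^2]$$

*that evaluates each node $v$ at most $R\,(2\cdot4^D\beta a_v)^n$ times.*

### 3.4 Layouts of Minor-Free Graphs

A graph is *$K_h$-minor-free* if the complete graph $K_h$ cannot be obtained from it by deletions and edge contractions, ignoring directions. Planar graphs are $K_5$-minor-free, and graphs of treewidth $w$ are $K_{w+2}$-minor-free.

**Theorem 3.** *For $h\ge3$, every $K_h$-minor-free SCG has a $(t,\beta)$-layout of dimension 1 with $t\le1+\log_2k$ and $\beta=O_h(\log^2k)$.*

No bound on depth or degree is needed. For each scale $a$, the proof joins two stochastic nodes if they influence a common node $v$ with $a_v\le a$. This auxiliary graph has average degree $O_h(a)$ and small separators. Deleting at most half of the stochastic nodes therefore leaves nested components of size $\widetilde O(a)$ at all scales simultaneously.

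### 3.5 Optimality

**Theorem 4.** *For every graph, all prices $\kappa_v\ge0$ and every $\varepsilon\le1/10$, an $\varepsilon$-accurate algorithm has work at least*

$$\frac1{18\varepsilon^2}\sum_v\kappa_v\,(a_v/n)^n .$$

Theorems 2–4 together give the main result.

**Corollary 1.** *Let $\varepsilon\le1/10$ and $T=\varepsilon^{-2}\sum_v\kappa_va_v^n$. On a $K_h$-minor-free graph, the least work of an $\varepsilon$-accurate algorithm is*

$$\Omega(T)\qquad\text{and}\qquad O_h(T\log^{4n}k).$$

*On trees directed towards the cost and on the pyramid, it is $\Theta(T)$. One unbiased, non-adaptive estimator attains the upper bound for all prices at once.*

In particular, on a family of $K_h$-minor-free graphs, gradients can be estimated with $\widetilde O(M/\varepsilon^2)$ calls if and only if the average of $a_v$ is polylogarithmic in $k$.

The corollary fails for general graphs. The counterexample is a balanced binary formula that reads each stochastic node many times.

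**Theorem 5.** *Fix $n$. For every sufficiently large power of two $k$, there is a graph with $M=2k^{2n+6}-1$ deterministic nodes, fan-in at most two and depth $O(\log k)$ such that:*

1. *$\sum_va_v^\gamma=O(Mk^{\gamma-1}\log k)$ for every $\gamma\ge1$;*
2. *every $\frac1{10}$-accurate algorithm has work $\Omega(Mk^n/\log^2k)$.*

So no bound of $k^{o(1)}a_v^\gamma$ calls per node holds on all graphs when $\gamma<n+1$. For gradients, this shows that the exponent 2 in Theorem 1 is optimal.

### 3.6 Use in an AD Library

The parameters $\theta_i$ are often outputs of a differentiable encoder. Let $\bot$ be the stop-gradient operator. Compute estimates for the orders $1,\dots,n$, let $\hat g_0$ be a sampled cost, and form the surrogate loss

$$\sum_{|\alpha|\le n}\bot(\hat g_\alpha)\,\frac{(\theta-\bot(\theta))^\alpha}{\alpha!}.$$

The chain rule is linear in the $\hat g_\alpha$. Differentiating this loss up to $n$ times thus gives unbiased derivatives with respect to the encoder weights. Our error bounds refer to the coordinates $\theta$.

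## 4 Related Work

**Stochastic AD.** The frameworks in [2–4], as well as StochasticAD [7], ADEV [8] and GradInf [9], construct unbiased estimators for broad classes of programs. Credit assignment methods [10] reduce variance through conditional independence and value functions. To our knowledge, none of these gives a worst-case guarantee that improves on order $kM/\varepsilon^2$ for balanced trees or pyramids with a single black-box cost.

**Lower bounds.** For one black box, a cost proportional to the dimension is familiar from zeroth-order optimization [11]. Theorem 4 charges this cost to every node of a given graph. The use of Gaussian priors against adaptive algorithms is standard in information-based complexity [12].

**Sample reuse.** Kahalé [13] reuses partial computations by resampling important inputs more often. His gains concern expectations and rely on inputs having unequal importance. Product-form estimators [14] evaluate all combinations of samples. Our bounds concern derivatives and make no assumption on how the cost depends on its inputs.

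**Experimental design.** Hadamard designs and randomized orthogonal arrays are classical [15, 16], and Hadamard perturbations have been used for gradient estimation [17]. The design literature also studies how to limit changes of factor levels [18]. The orthogonality argument in Algorithm 1 comes from this tradition. Our contribution is to make the number of distinct patterns nearly optimal at all nodes of a graph at once. The sweep in Theorem 1 is related to winding-stairs sampling [19], and the extension of Algorithm 1 to higher orders uses color coding [20].

**Graph structure.** Theorem 3 combines the sampling method of Clarkson and Shor [21], Lee's separator theorem [22], and recursive separation in the manner of Lipton and Tarjan [23].

## 5 Conclusion

We determined the work needed for black-box stochastic AD of any fixed order, up to logarithms on minor-free graphs and up to constants on trees and pyramids. On every graph, the total variance can be kept bounded with a number of calls at each node that depends only on its stochastic ancestors.

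Several questions remain open. For $n\ge2$, we only know that the best exponent for arbitrary graphs lies between $n+1$ and $2n$. We have no formula for the optimal work on every individual graph. We count node calls and do not optimize the time needed to find a layout. Finally, our lower bounds allow arbitrary node functions and long messages. They rule out black-box savings on densely connected graphs, where most nodes have $a_v=\Theta(k)$, but methods that exploit smoothness or small alphabets may do better there.

## A Coins and the Estimator for Every Graph

### A.1 Proof of Proposition 1

The expected cost is a finite sum

$$J=\sum_xC(x)\prod_ip_i(x_i\mid x_{\mathrm{pa}(i)};\theta_i).$$

Only the $i$-th factor depends on $\theta_i$. So $\partial^\alpha J$ is the same sum with each $p_i$ replaced by $\partial^{\alpha_i}p_i$. Likewise, $\mathbb E_uf_u(\xi)$ is the same sum with each $p_i$ replaced by $p_i^\xi$.

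Coins of different nodes are independent, and

$$\mathbb E_\xi[p_i^\xi]=p_i,\qquad\mathbb E_\xi[\xi_{i,r}\,p_i^\xi]=\partial^rp_i/\rho .$$

This proves the formula for $\partial^\alpha J$. Replacing $C$ by any function of $C$ and using the first identity shows that $f_u(\xi)$ has the law of $C$. The last claim follows by induction in topological order. ∎

Write the Fourier expansion as $f_u=\sum_S\hat f_u(S)\chi_S$. Proposition 1 and Parseval's identity give

$$\partial^\alpha J=\rho^{|I(\alpha)|}\,\mathbb E_u\hat f_u(I(\alpha)),\qquad\mathbb E_u\sum_S\hat f_u(S)^2=\mathbb E[C^2]. \tag{2}$$

### A.2 Proof of Theorem 1

Fix $u$ and write $f=f_u$. For a set $I$ of coins, define

$$\Delta_If(\xi)=2^{-|I|}\sum_{z\in\{\pm1\}^I}\chi_I(z)f(z,\xi_{I^c})=\sum_{S\supseteq I}\hat f(S)\chi_{S\setminus I}(\xi).$$

A *sweep* is a random path $y(\tau)$ of coin vectors, for $\tau\in[0,1]$. Each coordinate starts at 1 and is replaced by a fair sign at a uniform time. All these times and signs are independent.

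For a set $T$ of coins, $\mathbb E[\chi_T(y(\tau))\chi_T(y(\tau'))]=(1-|\tau-\tau'|)^{|T|}$. Integrating over $\tau$ and $\tau'$ gives

$$\mathbb E\Big(\int_0^1\chi_T(y(\tau))\,d\tau\Big)^2=\frac2{|T|+2}. \tag{3}$$

Draw a uniform $\xi^0$ and independent sweeps $y_1,\dots,y_n$. Using coordinatewise products, set

$$\xi(\tau)=\xi^0y_1(\tau_1)\cdots y_n(\tau_n),\qquad G_I=\int_{[0,1]^n}\Delta_If(\xi(\tau))\,d\tau .$$

The integrand is piecewise constant, so $G_I$ is a finite sum. The estimator is $\hat g_\alpha=\rho^{|I(\alpha)|}G_{I(\alpha)}$.

*Mean.* Each $\xi(\tau)$ is uniform, so $\mathbb EG_I=\hat f(I)$. By (2), the estimator is unbiased.

*Second moment.* Averaging over $\xi^0$ removes all cross terms between different sets $S$. By (3),

$$\mathbb EG_I^2=\sum_{S\supseteq I}\hat f(S)^2\Big(\frac2{|S|-|I|+2}\Big)^n .$$

For $r\le n$ and $b\ge0$, we have

$$\binom{b+r}r\Big(\frac2{b+2}\Big)^n\le(b+2)^r\Big(\frac2{b+2}\Big)^r=2^r.$$

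Hence $\sum_{1\le|I|\le n}\mathbb EG_I^2\le2^{n+1}\sum_S\hat f(S)^2$. The map $\alpha\mapsto I(\alpha)$ is injective, so (2) gives the stated bound.

*Evaluations.* Node $v$ depends on $na_v$ coins. On these coins each sweep takes at most $na_v+1$ values, so $\xi(\tau)$ takes at most $(na_v+1)^n$ values. Every evaluation point differs from some $\xi(\tau)$ in at most $n$ coins. This contributes another factor of at most $(na_v+1)^n$. ∎

## B The Hadamard Estimator

**Lemma 1.** *The binary labels of the points of a box of size $V$ in $\mathbb Z_{\ge0}^D$ span an $\mathbb F_2$-space with at most $2\cdot4^DV$ elements.*

*Proof.* Consider a side with $\ell$ points, and choose $j$ with $\ell\le2^j<2\ell$. On this side, the number formed by all but the last $j$ binary digits takes at most two values. The differences of its labels therefore lie in a space of dimension at most $j+1$, which has at most $4\ell$ elements. Multiply over the sides, and add one dimension for a base label. ∎

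### B.1 Proof of Theorem 2

Let $|\alpha|=n$, and list the support of $\alpha$ as $i_1<\dots<i_r$. The *type* of $\alpha$ is the sequence $((b_c,o_c))_{c\le r}$, where $b_c$ is the class of $i_c$ and $o_c=\alpha_{i_c}$. The number of types is at most

$$\sum_{r=1}^n\binom{n-1}{r-1}t^r=R.$$

We use one design for each type.

Fix a type. Draw $u$, a uniform $\xi^0$, and an independent uniform color in $[r]$ for each stochastic node. For $s=(s_1,\dots,s_r)\in(\mathbb F_2^B)^r$, put

$$\xi(s)_{i,o}=\begin{cases}\xi^0_{i,o}(-1)^{\langle\lambda_i,s_c\rangle}&\text{if $i$ has color $c$ and class $b_c$, and $o=o_c$,}\\ \xi^0_{i,o}&\text{otherwise.}\end{cases}$$

Call a multi-index $\alpha$ of this type *selected* if $i_c$ has color $c$ for every $c$. This has probability $r^{-r}$. Define

$$\hat g_\alpha=\mathbf 1[\alpha\text{ selected}]\;(\rho r)^r\;\operatorname{avg}_s\big[f_u(\xi(s))\,\chi_{I(\alpha)}(\xi(s))\big].$$

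*Mean.* Given the colors and $s$, the vector $\xi(s)$ is uniform and independent of $u$. Proposition 1 gives $\mathbb E\hat g_\alpha=\partial^\alpha J$.

*Second moment.* For selected $\alpha$,

$$\chi_{I(\alpha)}(\xi(s))=\chi_{I(\alpha)}(\xi^0)\,(-1)^{\sum_c\langle\lambda_{i_c},s_c\rangle}.$$

A label identifies a node within its class. Distinct selected multi-indices of this type thus give distinct characters of $s$, and these are orthonormal. By Bessel's inequality,

$$\sum_{\alpha\text{ of this type}}\hat g_\alpha^2\le(\rho r)^{2r}\operatorname{avg}_sf_u(\xi(s))^2 .$$

The expectation of the right side is at most $(\rho n)^{2n}\mathbb E[C^2]$.

*Evaluations.* The coins of $A_v$ depend on $s_c$ only through the linear functional that $s_c$ induces on the span of

$$\{\lambda_i:i\in A_v\text{ has class }b_c\}.$$

By Lemma 1, there are at most $2\cdot4^D\beta a_v$ such functionals. So $v$ sees at most $(2\cdot4^D\beta a_v)^r$ patterns.

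Summing the last two bounds over the types proves the theorem. ∎

## C Layouts of Minor-Free Graphs

We use two published results.

* **Mader [24].** There is a constant $\delta_h$ such that every $K_h$-minor-free graph on $N$ vertices has at most $\delta_hN$ edges.
* **Lee [22].** There is a constant $c_h$ with the following property. Let $\Gamma$ be the intersection graph of a family of connected vertex sets in a $K_h$-minor-free graph. Suppose $\Gamma$ is connected, with $N\ge2$ vertices and $m$ edges. Then one can delete at most $c_h\sqrt m$ vertices of $\Gamma$ so that every remaining component has at most $2N/3$ vertices.

Attach a new source $i^*$ to each stochastic node $i$ by an edge $i^*\to i$, and set $A_{i^*}=\{i\}$. Call the resulting graph $G^*$. Adding pendant vertices creates no $K_h$ minor for $h\ge3$. The sets $A_v$ only grow along directed paths.

For an integer $a\ge2$, let $\Gamma_a$ be the graph on $[k]$ in which distinct $i,j$ are adjacent if $\{i,j\}\subseteq A_v$ for some $v$ with $a_v\le a$.

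**Lemma 2.** *For every $X\subseteq[k]$, the induced graph $\Gamma_a[X]$ has at most $e\,\delta_h\,a|X|$ edges.*

*Proof.* For $Y\subseteq[k]$, let $E_Y$ be the set of pairs $\{i,j\}$ that equal $A_v\cap Y$ for some $v$. We first show that $(Y,E_Y)$ is a minor of $G^*$.

For $S\subseteq Y$, let $V_S=\{v:A_v\cap Y=S\}$. These sets are disjoint. Each $V_{\{i\}}$ contains $i^*$ and is connected, because a directed path from $i^*$ to one of its members stays inside it.

Now suppose $A_v\cap Y=\{i,j\}$. A directed path from $i^*$ to $v$ runs first in $V_{\{i\}}$ and then in $V_{\{i,j\}}$. The same holds with $j$ in place of $i$. So a connected subset of $V_{\{i,j\}}$ is adjacent to both $V_{\{i\}}$ and $V_{\{j\}}$. Contracting these sets gives the claimed minor, and hence $|E_Y|\le\delta_h|Y|$.

Choose $Y$ by keeping each member of $X$ independently with probability $1/a$. An edge of $\Gamma_a[X]$ lies in a set $A_v$ of size at most $a$. It therefore belongs to $E_Y$ with probability at least

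$$a^{-2}(1-1/a)^{a-2}\ge\frac1{ea^2}.$$

Taking expectations gives $|E(\Gamma_a[X])|/(ea^2)\le\delta_h|X|/a$. ∎

**Lemma 3.** *There is a constant $c=c(h)\ge1$ such that, for all $X\subseteq[k]$ and $s\ge1$, one can delete at most $6c\sqrt{a/s}\,|X|$ vertices from $\Gamma_a[X]$ so that every component has size at most $s$.*

*Proof.* Let $B_i=\{v:i\in A_v,\ a_v\le a\}$. This set contains $i^*$ and is connected in $G^*$, since the sets $A_v$ grow along directed paths. The graph $\Gamma_a$ is the intersection graph of the sets $B_i$.

By Lee's theorem and Lemma 2, every connected induced subgraph of $\Gamma_a$ on $N\ge2$ vertices has a separator of size at most $c\sqrt{aN}$. Repeatedly delete such a separator from any component of size $N>s$. Charge $c\sqrt{a/N}$ to each vertex of that component.

The successive components that charge a given vertex have size greater than $s$, and each has at most $2/3$ the size of the previous one. The total charge to a vertex is thus at most

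$$\frac{c\sqrt{a/s}}{1-\sqrt{2/3}}\le6c\sqrt{a/s}.\qquad∎$$

### C.1 Proof of Theorem 3

Let $L=\lceil\log_2k\rceil$, and let $X$ be the set of stochastic nodes not yet assigned to a class. For each $a\in\{2,4,\dots,2^L\}$, apply Lemma 3 with $s=(12cL)^2a$. Each application deletes at most $|X|/(2L)$ vertices. The set $U$ of vertices that survive all of them therefore has size at least $|X|/2$.

The components of $\Gamma_a[U]$ have size at most $(12cL)^2a$. Since $\Gamma_a\subseteq\Gamma_{2a}$, the partitions of $U$ into components are nested. We can therefore number $U$ consecutively so that every component at every scale is an interval.

Given $v$, let $a$ be the least power of two that is at least $\max(2,a_v)$. Then $a\le2a_v$. The set $A_v\cap U$ is a clique of $\Gamma_a[U]$, so it lies in one component. Its addresses thus lie in an interval with at most $2(12cL)^2a_v$ points.

Make $U$ a class and repeat with $X\setminus U$. The process ends after at most $1+\log_2k$ rounds. ∎

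## D Lower Bounds

### D.1 Two Reductions

The first lemma shows that calling nodes on inconsistent inputs cannot help in the worst case. For a set $Q\subseteq\Omega^k$, write $Q_v$ for the set of its restrictions to $A_v$.

**Lemma 4.** *Let $q_\theta$ be a family of laws on a finite set $\Omega$ that satisfies (1) at $\theta=0$. An $\varepsilon$-accurate algorithm yields a randomized algorithm that queries an arbitrary function $F:\Omega^k\to[-1,1]$ and estimates*

$$\nabla^{(n)}\,\mathbb E_{\omega_i\sim q_{\theta_i}}[F(\omega)]\Big|_{\theta=0}$$

*with mean squared error at most $\varepsilon^2$. Almost surely, its set $Q$ of queries satisfies $|Q_v|\le N_v$ for every deterministic node $v$.*

*Proof.* For each deterministic $v\ne C$ and each $y\in\Omega^{A_v}$, draw an independent *tag* $\tau_v(y)$ uniformly from $[0,1]$. Define an instance in topological order.

* Stochastic node $i$ copies its inputs and appends an independent draw $\omega_i\sim q_{\theta_i}$.
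* A deterministic node $v\ne C$ copies its inputs. It appends $\tau_v(y)$ if they are the inputs it would receive in an ordinary run with $\omega_{A_v}=y$. Otherwise it appends 0.
* The cost returns $F(\omega)$ if its inputs are those of an ordinary run with outcome $\omega$. Otherwise it returns 0.

For every choice of tags this instance is admissible, and its expected cost is $\mathbb EF(\omega)$. We can simulate the algorithm on it, querying $F$ only when the cost receives the inputs of an ordinary run.

Those inputs contain $\tau_v(\omega_{A_v})$ for every deterministic $v\ne C$. A tag that no call has yet appended is conditionally uniform, so it is guessed with probability zero. Each call to $v$ appends at most one tag, which gives $|Q_v|\le N_v$. The same bound is immediate for $v=C$. ∎

**Lemma 5.** *On a finite set, let $Y(y)=\langle w,\phi(y)\rangle+Z(y)$, where $w\sim\mathcal N(0,\sigma^2I_d/d)$ and $Z$ is an independent, centered, nondegenerate Gaussian vector. Suppose that $Y$ is observed on an adaptively chosen set $Q$. Let $X$ be the matrix with rows $\phi(y)$ for $y\in Q$, and let $K$ be the covariance of $Z$ on $Q$. Then the posterior covariance of $w$ has trace at least*

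$$\big(\sigma^{-2}+d^{-2}\operatorname{tr}(X^\top K^{-1}X)\big)^{-1}.$$

*Proof.* Given the algorithm's own randomness, each query is determined by earlier observations. The posterior is therefore the same as for a fixed set $Q$. It is Gaussian with precision $\Pi=(d/\sigma^2)I_d+X^\top K^{-1}X$. Now use $\operatorname{tr}\Pi^{-1}\ge d^2/\operatorname{tr}\Pi$. ∎

We also use the following consequence of $|\sin z-z|\le|z|^3/6$. If $G\sim\mathcal N(0,s^2)$, then

$$\big(\mathbb E(\sin G-G)^2\big)^{1/2}\le\tfrac{\sqrt{15}}6s^3. \tag{4}$$

### D.2 Proof of Theorem 4

First consider only the nodes with $a_v\ge n$, and put $d_v=\binom{a_v}n$. We show that the work is at least $\sum_v\kappa_vd_v/(9\varepsilon^2)$. We may assume that this sum is positive. Let

$$\sigma=3\varepsilon,\qquad\mu_v=\frac{\kappa_vd_v}{\sum_{v'}\kappa_{v'}d_{v'}}.$$

If the bound fails, then every run satisfies

$$\sum_v\mu_vN_v/d_v\le\sigma^{-2}. \tag{5}$$

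*The prior.* Take $\Omega=\{\pm1\}\times[L]$ for a large integer $L$, and let $q_\theta(x,l)=(1+\theta x)/(2L)$. Write $x$ for the sign part of $\omega$, and let $\phi(\omega)=(\chi_I(x))_{|I|=n}$. The derivatives in $n$ distinct parameters form the vector

$$g(F)=\operatorname{avg}_\omega F(\omega)\phi(\omega).$$

For each $v$, draw $w_v\sim\mathcal N(0,\sigma^2I_{d_v}/d_v)$ on the coordinates $I\subseteq A_v$, and extend it by zero. Draw standard Gaussians $Z_v(y)$ for $y\in\Omega^{A_v}$. All these draws are independent. Define

$$Y_v=\langle w_v,\phi\rangle+Z_v,\qquad w=\sum_v\sqrt{\mu_v}\,w_v,\qquad F=\sin\Big(\sum_v\sqrt{\mu_v}\,Y_v\Big).$$

*No algorithm estimates $w$ well.* At each query $\omega$, reveal all the values $Y_v(\omega_{A_v})$. These determine $F(\omega)$. The vectors $w_v$ remain independent under the posterior.

For node $v$, Lemma 5 applies with $K$ the identity. By Lemma 4, $\operatorname{tr}(X^\top X)\le N_vd_v$. By Jensen's inequality and (5), the posterior covariance of $w$ has trace at least

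$$\sum_v\frac{\mu_v}{\sigma^{-2}+N_v/d_v}\ge\frac{\sigma^2}2 .$$

Every estimator of $w$ thus has root mean squared error at least $3\varepsilon/\sqrt2>2.1\varepsilon$.

*An accurate algorithm would do better.* Put $P=\langle w,\phi\rangle$. At each fixed $\omega$, we have $P\sim\mathcal N(0,\sigma^2)$, and $\sum_v\sqrt{\mu_v}Z_v$ is an independent standard Gaussian. Therefore $\mathbb E[F\mid w]=e^{-1/2}\sin P$.

Since $g(P)=w$, Bessel's inequality and (4) show that $\sqrt e\,\mathbb E[g(F)\mid w]-w$ has root mean square at most

$$\tfrac{\sqrt{15}}6(3\varepsilon)^3\le0.18\varepsilon.$$

Given $w$, the values $F(\omega)$ and $F(\omega')$ are independent unless $\omega_i=\omega'_i$ for some $i$. The total conditional variance of $g(F)$ is thus at most $\binom kn k/(2L)$, which tends to zero as $L$ grows.

Restrict the algorithm's output to the coordinates of $g$ and multiply it by $\sqrt e$. For large $L$, this estimates $w$ with root mean squared error at most

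$$\sqrt e\,\varepsilon+0.18\varepsilon+0.1\varepsilon<2\varepsilon,$$

a contradiction.

*The remaining nodes.* For the nodes with $a_v<n$, use $q_\theta(x,l)=(1+\theta^nx/n!)/(2L)$. Then $\partial_{\theta_i}^nJ=\operatorname{avg}_\omega F(\omega)x_i$. The same argument, with $\phi(\omega)=x$ and $d_v=a_v$, bounds the work below by $\sum_v\kappa_va_v/(9\varepsilon^2)$, summed over these nodes.

In both cases $d_v\ge(a_v/n)^n$. Averaging the two bounds proves the theorem. ∎

### D.3 Proof of Theorem 5

**The graph.** Let $W=k^{2n+6}=2^H$. Take a complete binary tree of deterministic nodes with $W$ leaves, directed towards its root $C$. Give each leaf one parent, chosen independently and uniformly from $k$ stochastic sources.

There are $m_j=W/2^j$ nodes at height $j$, and each has $a_v\le\min(2^j,k)$. Hence $\sum_va_v^\gamma\le(H+1)Wk^{\gamma-1}$, which proves part 1.

Let $j_*$ be the least integer with $2^{j_*}\ge2Hk$. For large $k$, we have $j_*\le H$ and $m_{j_*}\ge W/(4Hk)$. We fix a wiring with two properties.

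* **(a)** Every node at height at least $j_*$ has $A_v=[k]$.
* **(b)** If $S\subseteq[k]$ and $|S|>2Hk/2^j$, then fewer than $k$ nodes at height $j$ have $A_v\cap S=\emptyset$.

Such a wiring exists. A node at height $j$ misses a fixed set of size at least $2Hk/2^j$ with probability at most $e^{-2H}\le W^{-2}$. These events are independent across nodes of the same height. So (a) fails with probability at most $k/W$, and (b) fails with probability at most $(H+1)2^kW^{-k}$. Both bounds tend to zero.

Put $\varepsilon=1/10$ and $d=\binom kn$. Suppose that an $\varepsilon$-accurate algorithm always satisfies

$$\sum_vN_v\le\frac{dW}{300\,n(H+1)^2}. \tag{6}$$

We derive a contradiction, which proves part 2.

Apply Lemma 4 with $\Omega=\{\pm1\}$ and $q_\theta(x)=(1+\theta x)/2$. By (a), each of the $m_{j_*}$ nodes at height $j_*$ is called at least $|Q|$ times. So (6) gives $|Q|\le kd$.

**The prior.** Let $\phi(x)=(\chi_I(x))_{|I|=n}$, let $\sigma=4\varepsilon$, and draw $w\sim\mathcal N(0,\sigma^2I_d/d)$. With independent standard Gaussians $Z_v(y)$, set

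$$Z(x)=\sum_{j=0}^H\ \sum_{v\text{ at height }j}s_jZ_v(x_{A_v}),\qquad s_j^2=\frac{\varepsilon^2}{(H+1)m_j}.$$

The root's term makes $Z$ nondegenerate. Let $Y=\langle w,\phi\rangle+Z$ and $F=\sin Y$.

At each point, $Z$ has variance $\varepsilon^2$ and $Y$ has variance $17\varepsilon^2$. As in Appendix D.2, the algorithm estimates $g(F)=\operatorname{avg}_xF(x)\phi(x)$ with root mean squared error at most $\varepsilon$. By Bessel's inequality and (4), it also estimates $w$ with root mean squared error at most

$$\varepsilon+\varepsilon+\tfrac{\sqrt{15}}6\,17^{3/2}\varepsilon^3<2.5\varepsilon. \tag{7}$$

Reveal $Y$ on $Q$. In the notation of Lemma 5, we will show that

$$\operatorname{tr}(X^\top K^{-1}X)\le d^2/\sigma^2. \tag{8}$$

That lemma then forces a root mean squared error of at least $\sigma/\sqrt2>2.8\varepsilon$, contradicting (7).

**Decomposing the signal.** For $x\in Q$, let $\pi_v(x)$ be the lexicographically first member of $Q$ that agrees with $x$ on $A_v$. At a leaf, set $\psi_v=\phi\circ\pi_v$. At an internal node with parents $v'$ and $v''$, set

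$$\psi_v=\phi\circ\pi_v-\tfrac12\big(\phi\circ\pi_{v'}+\phi\circ\pi_{v''}\big).$$

Each $\psi_v$ depends only on $x_{A_v}$. Since $\pi_C(x)=x$, the averages over heights telescope:

$$\phi(x)=\sum_{j=0}^H\frac1{m_j}\sum_{v\text{ at height }j}\psi_v(x_{A_v})\qquad(x\in Q). \tag{9}$$

Write $Z|_Q=Bz$, where $z$ is the vector of the variables $Z_v(y)$. Then $K=BB^\top$, and for every vector $c$,

$$c^\top K^{-1}c=\min\{\|b\|^2:Bb=c\}.$$

For column $I$ of $X$, equation (9) supplies the solution $b_{v,y}=\psi_v(y)_I/(m_js_j)$. Summing over the columns gives

$$\operatorname{tr}(X^\top K^{-1}X)\le\frac{H+1}{\varepsilon^2}\,E,\qquad E=\sum_{j=0}^H\frac1{m_j}\sum_{v\text{ at height }j}\ \sum_{y\in Q_v}\|\psi_v(y)\|^2. \tag{10}$$

**Bounding $E$.** Call a node $v$ at height $j$ *bad* if two members of $Q$ agree on $A_v$ but differ in more than $2Hk/2^j$ coordinates. By (b), each height has at most $k|Q|^2$ bad nodes. By (a), there are none at height $j_*$ or above.

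If $x$ and $x'$ differ in $\ell$ coordinates, then

$$\|\phi(x)-\phi(x')\|^2\le4\ell\binom{k-1}{n-1}=\frac{4nd\ell}k .$$

The points $\pi_v(x)$ and $\pi_{v'}(x)$ agree on $A_{v'}$, and likewise for $v''$. So a node at height $j\ge1$ with no bad parent satisfies $\|\psi_v\|^2\le16ndH/2^j$. Leaves satisfy this bound too, since $\|\psi_v\|^2=d$ there. By $|Q_v|\le N_v$ and (6), all these nodes together contribute at most

$$\frac{16ndH}W\sum_vN_v\le\frac{16d^2}{300(H+1)}$$

to $E$.

A node with a bad parent has height at most $j_*$, and there are at most $k|Q|^2$ such nodes at each height. Each has at most $|Q|$ patterns and satisfies $\|\psi_v\|^2\le4d$. Using $|Q|\le kd$ and $W\ge k^6d^2$, their contribution at one height is at most

$$k|Q|^3\cdot4d\cdot\frac{4Hk}W\le\frac{16Hd^2}k .$$

Substituting both estimates into (10), we obtain

$$\operatorname{tr}(X^\top K^{-1}X)\le\frac{d^2}{\varepsilon^2}\Big(\frac{16}{300}+\frac{16H(H+1)^2}k\Big).$$

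Since $H=O(\log k)$, the bracket is below $1/16$ for large $k$. This proves (8) and completes the proof. ∎
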